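\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qsq}{\mathsf{QSQ}}
\newcommand{\Sq}{\mathsf{SQ}}
\newcommand{\WSQ}{\mathsf{WeakSQDIM}}
\newcommand{\PAR}{\mathsf{PARITY}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A nearly linear lower bound for quantum statistical query learning}
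\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Grilo and Yuen showed that learning a concept class of weak statistical query dimension $d$ takes $\Omega(\log_{1/\tau}d)$ quantum statistical queries of tolerance $\tau$. We improve this exponentially. For every such class and every $\tau$, there is an input distribution under which $\Omega(\tau^6d/\log^8d)$ queries are needed, even if the learner knows the distribution. The dependence on $d$ is optimal up to logarithmic factors. It remains nearly linear when a query may jointly measure any constant number of quantum examples. We also show that a class that is learnable from quantum statistical queries under every known distribution is learnable from classical ones, with a polynomial loss in the number of queries and the tolerance.

We then determine the tolerance at which the hardness disappears. For queries on a constant number $t$ of copies, a polylogarithmic number of queries requires tolerance $\widetilde O(d^{-1/(2t+2)})$. Conversely, every class of size $m$ can be learned with $O(\log m)$ queries of tolerance $\widetilde\Omega(m^{-1/(2t+2)})$. Finally, $n$-bit parities are learnable under every known distribution with polynomially many queries of inverse polynomial tolerance if and only if $t=\Omega(n/\log n)$.
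\end{abstract}

\section{Introduction}

A basic goal of quantum learning theory is to understand what a learner gains when its data arrive in superposition. In the model of Bshouty and Jackson~\cite{BJ}, the data for a target concept $c:\{0,1\}^n\to\{-1,1\}$ and an input distribution $D$ are copies of the \emph{quantum example}
\[
\ket{\psi_c}=\sum_x\sqrt{D(x)}\,\ket{x,c(x)}.
\]
The best known advantages of quantum examples come from Fourier sampling under the uniform distribution. In this paper we ask how much of the advantage belongs to the concept class, and how much to the distribution.

\paragraph{Quantum statistical queries.}
Arunachalam, Grilo and Yuen~\cite{AGY} extended the statistical query ($\Sq$) model of Kearns~\cite{Kearns} to quantum examples. In their $\Qsq$ model, the learner names an observable $M$ and is told $\bra{\psi_c}M\ket{\psi_c}$ up to a tolerance $\tau$. They gave efficient learners for parities, juntas and DNF formulas under the uniform distribution.

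Classically, the complexity of weak $\Sq$ learning is polynomially related to the weak statistical query dimension $d=\WSQ(\Cc)$~\cite{BFJ}. The quantum lower bound in~\cite[Lemma~5.3]{AGY} is only $\Omega(\log_{1/\tau}d)$. It is proved under the distribution that witnesses the dimension, and for that distribution parities show that the logarithm cannot be avoided. However, both $\WSQ(\Cc)$ and the complexity $\Qsq(\Cc)$ are defined in~\cite{AGY} as maxima over all distributions. We show that a different distribution gives an exponentially larger bound.

\paragraph{Earlier lower bounds.}
The closest work is by Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS}. They introduced a quantum statistical dimension and a variance method for bounding it, and proved a $2^{\Omega(n)}$ lower bound for degree-two polynomials under the uniform distribution. If each monomial is viewed as a variable, this gives a $2^{\Omega(\sqrt n)}$ bound for $n$-bit parities under a suitable distribution. Nietner~\cite{Nietner} developed a related framework and proved lower bounds for random states against queries on several copies. Nguyen, Kieferov\'a and Abbas~\cite{NKA} applied the variance method to classes of symmetric functions. The dimensions in these works are defined by optimizing over observables, and are estimated separately for each family. To our knowledge, the logarithmic bound has remained the best general lower bound in terms of $\WSQ(\Cc)$.

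\paragraph{Our contributions.}
Our learners know the distribution, so our lower bounds also apply to distribution-independent learning. We allow a query to measure $t$ copies of $\ket{\psi_c}$ jointly, an extension raised as an open direction in~\cite{AGY}. The original model is $t=1$.

\begin{enumerate}
\item For every class with $\WSQ(\Cc)\ge d$ and every $\tau$, there is a distribution under which reaching error $1/2-\tau$ takes
\[
\Omega\big(\tau^6d/\log^8d\big)
\]
queries of tolerance $\tau$. For each constant $t$ the bound is $\widetilde\Omega(\tau^{4t+2}d)$ (Theorem~\ref{thm:main}). For parities at inverse polynomial tolerance this is $2^n/\poly(n)$, so exhaustive search is essentially optimal.

\item For every $t$, there is a single distribution under which $\Omega(\tau^2d^{1/(t+1)}/(t\log d)^2)$ queries are needed, simultaneously for all $\tau$ (Theorem~\ref{thm:alltau}).

\item If $Q$ single-copy queries of tolerance $\tau$ suffice to learn $\Cc$ to error $\eps$ under each distribution, then $\poly(Q,1/\tau)$ classical queries of tolerance $1/\poly(Q,1/\tau)$ suffice for error $\eps+2\tau$ (Theorem~\ref{thm:classical}).

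\item For constant $t$ and $\eps$, every class of size $m$ is learnable with $O(\log m)$ queries of tolerance $\Omega(m^{-1/(2t+2)}/\log^3m)$ (Theorem~\ref{thm:upper}). Thus the exponent $1/(t+1)$ in the second result is exact. For parities, polynomial complexity is attained precisely when $t=\Omega(n/\log n)$ (Corollary~\ref{cor:copies}).
\end{enumerate}
These results concern the number and tolerance of queries. We make no claims about running time.

Our hard distribution is uniform on a random sample from the distribution that witnesses the dimension. It is known that passing to a \emph{secret} random subset hides coherence~\cite{GB,JMW}. Here the sample is public, so we must control all observables chosen after seeing it. We first show that the value of a query, as a polynomial in the labels of the sample, has small Fourier weight above level zero. We then bound the low-order moments of these labels over \emph{every} moderately large set of concepts. The second step adapts Maurey's empirical method, as used for the restricted isometry property in~\cite{RV,HR}.

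\paragraph{Organization.}
Section~\ref{sec:prelim} contains definitions and standard tools. Section~\ref{sec:sample} studies queries under an empirical distribution. The lower bounds and the comparison with classical learning are in Section~\ref{sec:dim}, and the learning algorithms are in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base two. Constants in $O_t(\cdot)$ and $\Omega_t(\cdot)$ depend only on $t$. In formal statements and proofs, all other implicit constants are absolute. For a distribution $D$, let $\langle f,g\rangle_D=\E_{x\sim D}[f(x)g(x)]$, let $\|\cdot\|_D$ be the associated norm, and let $\err_D(h,c)=\Pr_{x\sim D}[h(x)\ne c(x)]$. Expectations over a finite set are uniform, and in $\E_{c,c'}$ the two draws are independent.

\paragraph{Fourier analysis.}
For $z\in\mathbb R^N$ and $T\subseteq[N]$, put $z^T=\prod_{i\in T}z_i$. A function $p:\{-1,1\}^N\to\mathbb R$ has the expansion $p(z)=\sum_T\widehat p(T)z^T$, and $\sum_T\widehat p(T)^2=\E_z[p(z)^2]$.

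\paragraph{Entropy.}
We write $\Ent$ for Shannon or von Neumann entropy and $\KL$ for classical or quantum relative entropy, in nats unless stated otherwise. We use strong subadditivity, data processing, and the following inequality for density matrices~\cite{MDS}:
\begin{equation}\label{eq:fid}
\|\sqrt\omega\sqrt\sigma\|_1^2\ge e^{-\KL(\omega\|\sigma)}.
\end{equation}

\paragraph{Random matrices.}
Let $A_i$ be Hermitian $m\times m$ matrices with $\sum_iA_i^2\preceq vI$, and let $g_i$ be independent standard Gaussians. Then~\cite{Tropp}
\begin{equation}\label{eq:gauss}
\Pr\Big[\Big\|\sum_ig_iA_i\Big\|\ge s\Big]\le2m\,e^{-s^2/(2v)},
\end{equation}
and consequently $\E\|\sum_ig_iA_i\|^2=O(v\log 2m)$. We also need a form of the Ahlswede--Winter bound~\cite{AW}.

\begin{lemma}\label{lem:chernoff}
Let $Y_1,\dots,Y_N$ be an adapted sequence of random $d\times d$ matrices with $0\preceq Y_i\preceq I$. Let $\mu_i$ be the norm of the conditional expectation of $Y_i$ given the past. With probability at least $1-\beta$, we have $\|\sum_iY_i\|\le2\sum_i\mu_i+\ln(d/\beta)$.
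\end{lemma}
\begin{proof}
By the Golden--Thompson inequality and $e^{Y_i}\preceq I+2Y_i$, the process
$\exp(-2\sum_{a\le i}\mu_a)\Tr\exp(\sum_{a\le i}Y_a)$
is a supermartingale that starts at $d$. Apply Markov's inequality.
\end{proof}

\subsection{Learning from statistical queries}

A concept class $\Cc$ is a set of functions $\{0,1\}^n\to\{-1,1\}$. A \emph{$t$-copy query} is a Hermitian matrix $M$ on $t$ example registers with $\|M\|\le1$. If the target is $c$, the oracle may answer with any number within $\tau$ of
\[
p_M(c)=\bra{\psi_c}^{\otimes t}M\ket{\psi_c}^{\otimes t}.
\]
A classical statistical query is a diagonal single-copy query. It estimates $\E_{x\sim D}[\varphi(x,c(x))]$ for a function $\varphi$ with values in $[-1,1]$.

\begin{definition}
Let $\Qsq^t_{\eps,\tau}(\Cc,D)$ be the least $Q$ for which the following algorithm exists. It is randomized, knows $\Cc$ and $D$, and makes at most $Q$ adaptive $t$-copy queries of tolerance $\tau$. For every $c\in\Cc$ and every valid oracle, with probability at least $2/3$ it outputs a Boolean function $h$ with $\err_D(h,c)\le\eps$. Let $\Qsq^t_{\eps,\tau}(\Cc)=\sup_D\Qsq^t_{\eps,\tau}(\Cc,D)$.
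\end{definition}

The algorithms that we construct are deterministic and always succeed.

\begin{definition}[\cite{BFJ}]
$\WSQ(\Cc)$ is the largest $d$ for which there are a distribution $D$ and a set $F\subseteq\Cc$ of size $d$ such that $|\langle c,c'\rangle_D|\le1/d$ for all distinct $c,c'\in F$.
\end{definition}

\section{Quantum statistical queries on a sample}\label{sec:sample}

For $z\in\{-1,1\}^N$, let $\ket{\psi_z}=N^{-1/2}\sum_{i\in[N]}\ket{i,z_i}$. A \emph{$t$-copy polynomial} is a function $p(z)=\bra{\psi_z}^{\otimes t}M\ket{\psi_z}^{\otimes t}$, where $M$ is Hermitian and $\|M\|\le1$.

Given a sequence $S=(x_1,\dots,x_N)$ of inputs, let $D_S$ be its empirical distribution and let $c(S)=(c(x_1),\dots,c(x_N))$. Consider the isometry that sends $\ket x$, for $x$ occurring in $S$, to the uniform superposition of the indices $i$ with $x_i=x$. It maps the quantum example of $c$ under $D_S$ to $\ket{\psi_{c(S)}}$. Hence every $t$-copy query under $D_S$ has value $p(c(S))$ for some $t$-copy polynomial $p$, even if $S$ has repetitions. We begin by bounding the Fourier weights of these polynomials.

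\begin{lemma}\label{lem:fourier}
A $t$-copy polynomial $p$ has degree at most $2t$, and for every $j\ge1$,
\[
\sum_{|T|=j}\widehat p(T)^2\le4\,(et/N)^{\lceil j/2\rceil}.
\]
\end{lemma}
\begin{proof}
Writing the label qubit in the Hadamard basis gives $\ket{\psi_z}=2^{-1/2}\ket{u_0}+(2N)^{-1/2}\sum_iz_i\ket{u_i}$ for fixed orthonormal vectors $u_0,\dots,u_N$. Draw a word of $t$ independent letters, each equal to $0$ with probability $1/2$ and otherwise uniform in $[N]$. Let $q(A)$ be the probability that $A$ is the set of nonzero letters that occur an odd number of times. Grouping words by this set gives
\[
\ket{\psi_z}^{\otimes t}=\sum_{A:\,q(A)>0}\sqrt{q(A)}\,z^A\ket{v_A},
\]
where the $v_A$ are orthonormal and independent of $z$. Every set in the sum has size at most $t$. With $M_{AB}=\bra{v_A}M\ket{v_B}$, we get $\widehat p(T)=\sum_{A\triangle B=T}\sqrt{q(A)q(B)}\,M_{AB}$, which proves the degree bound.

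Let $|T|=j$ and $a=\lceil j/2\rceil$. If $A\triangle B=T$, then $A$ or $B$ contains at least $a$ elements of $T$. By symmetry and Cauchy--Schwarz,
\[
\widehat p(T)^2\le4\Big(\sum_{B:\,|B\cap T|\ge a}q(B)\Big)\Big(\sum_{A\triangle B=T}q(A)|M_{AB}|^2\Big).
\]
The first sum is at most the probability that $a$ or more letters fall in $T$, which is at most $\binom ta(j/2N)^a\le(et/N)^a$. The second sum, added over all $T$, is at most $\sum_Aq(A)\|Mv_A\|^2\le1$.
\end{proof}

Next we use the standard adversary that answers with a fixed reference value~\cite{Kearns,BFJ,AHS}.

\begin{lemma}\label{lem:adversary}
Let $F\subseteq\Cc$ be nonempty, let $\mu$ be a distribution on $\{-1,1\}^N$, and put $b=\frac12\big(1-\frac1N\sum_i|\E_\mu z_i|\big)$. Suppose that every $t$-copy polynomial $p$ satisfies
\[
\Pr_{c\in F}\big[|p(c(S))-\E_\mu p|>\tau\big]\le\beta.
\]
Then $\Qsq^t_{\eps,\tau}(\Cc,D_S)+1\ge2/(3\beta)$ for every $\eps<b-\tau/2$.
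\end{lemma}
\begin{proof}
Let the oracle answer a query $p$ with $\E_\mu p$ whenever this is valid, and with the true value otherwise. Fix the coins of a $Q$-query learner, and consider the run in which every answer is $\E_\mu p$. Its queries and its output $h$ do not depend on the target. The function $p_h(z)=\frac1N\sum_ih(x_i)z_i$ is a $t$-copy polynomial with $\E_\mu p_h\le1-2b$.

Apply the hypothesis to $p_h$ and to the queries of this run. For all but a $(Q+1)\beta$ fraction of $c\in F$, this is the actual run and
$\err_{D_S}(h,c)=(1-p_h(c(S)))/2\ge b-\tau/2>\eps$.
Averaging over the coins gives $(Q+1)\beta\ge2/3$.
\end{proof}

The two lemmas reduce our task to a classical statement about moments. For $L\subseteq\Cc$, define
\[
W_j(L)=\sum_{T\subseteq[N],\,|T|=j}\Big(\E_{c\in L}\big[c(S)^T\big]\Big)^2.
\]

\begin{corollary}\label{cor:moments}
Let $F\subseteq\Cc$ have size $d$. Suppose that every $L\subseteq F$ of size $k$ satisfies
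\begin{equation}\label{eq:condition}
2\sum_{j=1}^{2t}\sqrt{(et/N)^{\lceil j/2\rceil}\,W_j(L)}\le\tau.
\end{equation}
Then $\Qsq^t_{1/2-\tau,\tau}(\Cc,D_S)+1\ge d/(3k)$.
\end{corollary}
\begin{proof}
Let $p$ be a $t$-copy polynomial. By Lemma~\ref{lem:fourier} and Cauchy--Schwarz on each level, $|\E_{c\in L}\,p(c(S))-\widehat p(\emptyset)|\le\tau$ for every such $L$. So fewer than $k$ concepts in $F$ have $p(c(S))>\widehat p(\emptyset)+\tau$, and fewer than $k$ have $p(c(S))<\widehat p(\emptyset)-\tau$. Apply Lemma~\ref{lem:adversary} with $\mu$ uniform, $b=1/2$ and $\beta=2k/d$.
\end{proof}

\section{Lower bounds from statistical query dimension}\label{sec:dim}

Suppose that $\WSQ(\Cc)\ge d\ge2$. Fix a distribution $D$ and a set $F$ of $d$ concepts whose pairwise correlations are at most $1/d$ in absolute value. The Gram matrix $G=(\langle c,c'\rangle_D)_{c,c'\in F}$ satisfies $G\preceq2I$. Draw $S=(x_1,\dots,x_N)$ from $D^N$, and define the $F\times F$ matrices
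\[
P_{j,i}(c,c')=\sum_{T\subseteq[i],\,|T|=j}c(S)^T\,c'(S)^T,\qquad Z_y=\diag(c(y))_{c\in F}.
\]
The matrix $P_{j,i}$ depends only on $x_1,\dots,x_i$. It is positive semidefinite, and its diagonal entries equal $\binom ij$. For $i,j\ge1$ we have
\begin{equation}\label{eq:recursion}
P_{j,i}=P_{j,i-1}+Z_{x_i}P_{j-1,i-1}Z_{x_i},\qquad W_j(L)=\E_{c,c'\in L}\,P_{j,N}(c,c').
\end{equation}
The Schur product theorem, applied to $2I-G$, gives
\begin{equation}\label{eq:schur}
\E_{y\sim D}\big[Z_yP_{j-1,i-1}Z_y\big]=G\circ P_{j-1,i-1}\preceq2N^{j-1}I.
\end{equation}

\subsection{A nearly linear lower bound}

Off-diagonal entries of $P_{j,N}$ typically have size about $N^{j/2}$. For even $j$, condition~\eqref{eq:condition} requires their average over $L\times L$ to be much smaller than this, for every $L$. The next lemma saves a factor of about $\sqrt N$. There are too many sets $L$ for a direct union bound, so we represent each one by a short list of its members.

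\begin{lemma}\label{lem:fingerprint}
Let $\ell=\log d$ and $1\le N,k\le d$. With probability at least $1/2$ over $S$, every $L\subseteq F$ of size $k$ and every $j\in[2t]$ satisfy
\[
W_j(L)=O_t\big(\ell N^j/k+\ell^3(N\ell)^{(j-1)/2}\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: individual entries.}
For $c\ne c'$, the sum $\sum_{a\le i}c(x_a)c'(x_a)$ has mean at most $N/d\le1$ in absolute value. By Hoeffding's inequality and a union bound, there is a number $B=O(\sqrt{N\ell})$ such that, with probability at least $3/4$,
\[
\Big|\sum_{a\le i}c(x_a)c'(x_a)\Big|+\sqrt N\le B\qquad\text{for all }c\ne c'\text{ and }i\le N.
\]
The entry $P_{j,i}(c,c')$ is the $j$th elementary symmetric polynomial $s_j$ of the $i$ signs $c(x_a)c'(x_a)$. These polynomials satisfy $(j+1)s_{j+1}=s_1s_j-(i-j+1)s_{j-1}$. Since $|s_1|B+N\le B^2$, induction gives
\begin{equation}\label{eq:entries}
|P_{j,i}(c,c')|\le B^j\qquad\text{for all }c\ne c',\ i\le N,\ j\ge0.
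\end{equation}

For $j\in[2t]$, put $\Lambda=B^{j-1}$, $\rho=N^{j-1}/k$, and
\[
R_i(L,y)=\E_{c,c'\in L}\big[c(y)\,P_{j-1,i-1}(c,c')\,c'(y)\big]\ge0.
\]
By~\eqref{eq:recursion} and~\eqref{eq:schur},
\begin{equation}\label{eq:R}
W_j(L)=\sum_{i=1}^NR_i(L,x_i),\qquad\E_{y\sim D}\,R_i(L,y)\le2\rho.
\end{equation}
When~\eqref{eq:entries} holds, we also have $R_i(L,y)\le\rho+\Lambda$. A value of $R_i$ that is at least $8\rho$ is then at most $2\Lambda$. Call $\delta$ a \emph{scale} if $\delta\in\{8\rho,16\rho,32\rho,\dots\}$ and $\delta\le2\Lambda$. There are $O_t(\ell)$ scales.

\smallskip\noindent\emph{Step 2: a small family of tests.}
For a scale $\delta$, let $r=\lceil100\Lambda/\delta\rceil=O(\Lambda/\delta)$. A \emph{block} is a tuple $(c_1,\dots,c_r,c_1',\dots,c_r')\in F^{2r}$. Its estimate at $(i,y)$ is
\[
\widetilde R=\frac1{r^2}\sum_{a,b\in[r]}K(c_a,c_b'),\qquad\text{where }K(c,c')=\mathbf 1[c\ne c']\,c(y)P_{j-1,i-1}(c,c')c'(y).
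\]
A \emph{fingerprint} $\omega$ is a list of $\lceil8\ln(2N)\rceil$ blocks. Let $Y_i^\omega(y)=1$ if more than half of its blocks have $\widetilde R\ge\delta/2$, and let $Y_i^\omega(y)=0$ otherwise. This bit depends on $S$ only through $x_1,\dots,x_{i-1}$, and its definition does not involve $L$.

There are $\exp(O(\ell^2\Lambda/\delta))$ fingerprints at scale $\delta$. Apply the scalar case of Lemma~\ref{lem:chernoff} and a union bound. With probability at least $3/4$, for all $j$, $\delta$ and $\omega$,
\begin{equation}\label{eq:tests}
\sum_iY_i^\omega(x_i)\le2\sum_i\E_{y\sim D}\,Y_i^\omega(y)+O_t(\ell^2\Lambda/\delta).
\end{equation}
From now on, fix any $S$ that satisfies~\eqref{eq:entries} and~\eqref{eq:tests}.

\smallskip\noindent\emph{Step 3: random fingerprints detect large values.}
Fix $L$, $j$, $\delta$, $i$ and $y$, and write $R=R_i(L,y)$. Draw the entries of a block independently and uniformly from $L$. Let $A$ be the restriction of $K/k$ to $L\times L$, let $v=k^{-1/2}(1,\dots,1)^\top$, and let $\rho'=\binom{i-1}{j-1}/k\le\rho$. Then
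\[
A\succeq-\rho'I,\qquad\|A\|\le\|A\|_F\le\Lambda,\qquad\E\widetilde R=v^\top Av=R-\rho'.
\]
Each eigenvalue $\lambda$ of $A$ satisfies $\lambda^2\le\Lambda|\lambda|\le\Lambda(\lambda+2\rho')$. Therefore
\[
\E_{c\in L}\big(\E_{c'\in L}K(c,c')\big)^2=\|Av\|^2\le\Lambda(R+\rho').
\]
Two summands of $\widetilde R$ are independent unless they share the index $a$ or the index $b$. Using $\Lambda/r\le\delta/100$ and $\rho'\le\delta/8$, we obtain
\[
\Var\widetilde R\le\frac{\Lambda^2}{r^2}+\frac{2\Lambda(R+\rho')}r\le\frac{\max(R,\delta)^2}{40}.
\]
If $R\ge\delta$, then $\E\widetilde R$ exceeds $\delta/2$ by at least $3R/8$. If $R\le\delta/8$, then $\E\widetilde R$ is below $\delta/2$ by at least $3\delta/8$. In both cases, by Chebyshev's inequality, the block falls on the wrong side of $\delta/2$ with probability less than $1/4$. For a fingerprint made of independent such blocks, Hoeffding's inequality gives
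\[
\E_\omega Y_i^\omega(y)\ge1-\frac1{2N}\ \text{ if }R\ge\delta,\qquad
\E_\omega Y_i^\omega(y)\le\frac1{2N}\ \text{ if }R\le\delta/8.
\]

\smallskip\noindent\emph{Step 4: summing over scales.}
By~\eqref{eq:R}, we have $\Pr_y[R_i(L,y)>\delta/8]\le16\rho/\delta$. Inequality~\eqref{eq:tests} holds for every $\omega$, so we may average it over fingerprints drawn from $L$. With $n_\delta=|\{i:R_i(L,x_i)\ge\delta\}|$, this gives
\[
\frac{n_\delta}2\le\frac{32N\rho}\delta+1+O_t(\ell^2\Lambda/\delta).
\]
Hence $\delta n_\delta=O_t(N\rho+\ell^2\Lambda)$ at every scale. We conclude that
\[
W_j(L)\le8N\rho+\sum_\delta2\delta n_\delta=O_t(\ell N\rho+\ell^3\Lambda).\qedhere
\]
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
Let $\WSQ(\Cc)\ge d\ge2$, $t\ge1$ and $0<\tau<1/2$. Then
\[
\Qsq^t_{1/2-\tau,\tau}(\Cc)+1=\Omega_t\bigg(\frac{\tau^{4t+2}\,d}{(\log d)^{2t^2+5t+1}}\bigg).
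\]
For $t=1$, the bound is $\Omega(\tau^6d/\log^8d)$.
\end{theorem}
\begin{proof}
Let $\ell=\log d$. For a large constant $C\ge1$ depending only on $t$, set
\[
N=\lceil C\ell^{2t+5}/\tau^4\rceil,\qquad k=\lceil C\ell N^t/\tau^2\rceil.
\]
It suffices to prove the lower bound $d/(3k)$, which is trivial if $k>d$. Otherwise $N\le k\le d$, and we take $S$ from Lemma~\ref{lem:fingerprint}. For every $j\in[2t]$ and every $L\subseteq F$ of size $k$,
\[
N^{-\lceil j/2\rceil}W_j(L)=O_t\Big(\frac{\ell N^t}k+\frac{\ell^{t+5/2}}{\sqrt N}\Big)=O_t\big(\tau^2/\sqrt C\big).
\]
Thus~\eqref{eq:condition} holds when $C$ is large enough, and Corollary~\ref{cor:moments} applies.
\end{proof}

\subsection{One distribution for all tolerances}

The sample size in Theorem~\ref{thm:main} depends on $\tau$. A larger sample gives a bound for all $\tau$ at once. This bound is stronger when $\tau$ is very small, and it allows $t$ to grow.

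\begin{theorem}\label{thm:alltau}
Let $\WSQ(\Cc)\ge d\ge2$ and $t\ge1$. There is a distribution $D'$ such that, for every $0<\tau<1/2$,
\[
\Qsq^t_{1/2-\tau,\tau}(\Cc,D')+1=\Omega\bigg(\frac{\tau^2\,d^{1/(t+1)}}{(t\log d)^2}\bigg).
\]
\end{theorem}
\begin{proof}
Put $u=d^{1/(t+1)}$ and $\lambda=\ln(4td)$. The claim is trivial if $t>\log d$, so we may assume $\lambda=O(\log d)$. It is then also trivial if $u<100t^2\lambda^2$. In the remaining case let $N=\lfloor u/(et)\rfloor$, so that $N\ge u/(2et)\ge4et\lambda^2$.

Define $b_0=d$ and $b_j=4N^j+\lambda b_{j-1}$. Induction gives $b_j\le8N^j+d\lambda^j$. For each $j\in[2t]$, apply Lemma~\ref{lem:chernoff} with $\beta=1/(4t)$ to
\[
Y_i=\mathbf 1\big[\|P_{j-1,i-1}\|\le b_{j-1}\big]\cdot Z_{x_i}P_{j-1,i-1}Z_{x_i}/b_{j-1}.
\]
By~\eqref{eq:schur}, we have $\mu_i\le2N^{j-1}/b_{j-1}$. So there is an $S$ for which $\|\sum_iY_i\|\le b_j/b_{j-1}$ for every $j\in[2t]$. We have $\|P_{0,N}\|=d$ and $P_{j-1,i-1}\preceq P_{j-1,N}$. By induction on $j$ and~\eqref{eq:recursion}, all the indicators equal one and $\|P_{j,N}\|\le b_j$. Hence $W_j(L)\le b_j/|L|$ for every nonempty $L\subseteq F$.

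For $j\in\{2a-1,2a\}$ we have $(et/N)^ab_j\le8u^a+d(et\lambda^2/N)^a$. Summing two geometric series, and using $d/u=u^t$, we bound the left side of~\eqref{eq:condition} by
\[
O\Big(k^{-1/2}\big(u^{t/2}+\sqrt{dt^2\lambda^2/u}\big)\Big)=O\big(t\lambda\sqrt{u^t/k}\big).
\]
So~\eqref{eq:condition} holds for some $k=O(t^2\lambda^2u^t/\tau^2)$. Corollary~\ref{cor:moments} proves the theorem with $D'=D_S$.
\end{proof}

\subsection{Parities, juntas and DNFs}

Let $\PAR_n$ be the class of the $2^n$ functions $\chi_s(x)=(-1)^{s\cdot x}$. They are orthogonal under the uniform distribution. The $k$-juntas include $\binom nk$ of them, and the $n$-term DNFs include all parities on $\lfloor\log n\rfloor$ variables. Theorem~\ref{thm:main} therefore applies to all three classes that were learned in~\cite{AGY}.

\begin{corollary}
Fix $t$, and let $1/\poly(n)\le\tau\le1/6$. Then $\Qsq^t_{1/3,\tau}(\Cc)+1$ is at least $2^n/\poly(n)$ for parities, $\binom nk/\poly(n)$ for $k$-juntas, and $n^{\Omega(\log n)}$ for $n$-term DNFs.
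\end{corollary}

Any class can be learned to error $\tau$ with $|\Cc|$ classical queries, by estimating the correlation of each concept with the target. Parities thus show that the dependence on $d$ in Theorem~\ref{thm:main} is optimal up to logarithmic factors.

\subsection{Connections to classical statistical query learning}

So far we have considered weak learning. The same choice of hard distribution lets us compare the quantum and classical models at every accuracy. The classical algorithm below follows the characterizations of strong $\Sq$ learning by Sz\"or\'enyi~\cite{Szorenyi} and Feldman~\cite{Feldman}. The new step is to show that their obstruction to classical learning also obstructs quantum learning, after a change of distribution.

\begin{theorem}\label{thm:classical}
Let $0<\tau<1/2$, suppose that $\Qsq^1_{\eps,\tau}(\Cc)\le Q$, and put $N=\lceil100(Q+1)/\tau^2\rceil$. Under every known distribution $D$, the class $\Cc$ can be learned to error $\eps+2\tau$ with $O(N^{18})$ classical statistical queries of tolerance $N^{-6}/8$.
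\end{theorem}
\begin{proof}
Let $\xi=N^{-6}$, and use the convention $\sign0=1$. For $g:\{0,1\}^n\to[-1,1]$, call $F\subseteq\Cc$ an \emph{obstruction for $g$} if
\[
\err_D(\sign g,c)>\eps+2\tau\ \text{ for all }c\in F,\qquad
|\langle c-g,c'-g\rangle_D|\le\xi\ \text{ for all distinct }c,c'\in F.
\]
We first show that every obstruction has size less than $4/\xi$. Suppose that $|F|\ge4/\xi$. Then $\E_{c,c'\in F}|\langle c-g,c'-g\rangle_D|\le2\xi$. In particular $\|\E_{c\in F}\,c-g\|_D^2\le2\xi$, and so
\[
\E_D|g|=\langle g,\sign g\rangle_D\le1-2\eps-4\tau+\sqrt{2\xi}.
\]

Draw $S$ from $D^N$, and let $\mu$ be the product distribution on $\{-1,1\}^N$ with means $g(x_i)$. Put $\Delta_T=\E_{c\in F}\,c(S)^T-g(S)^T$. Replacing $c$ by $g$ one coordinate at a time writes $\Delta_T$ as a sum of $|T|$ terms. The second moment over $S$ of the $a$th term is
\[
\E_{c,c'\in F}\Big[\langle c,c'\rangle_D^{a-1}\,\langle c-g,c'-g\rangle_D\,\langle g,g\rangle_D^{|T|-a}\Big]\le2\xi.
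\]
Thus $\E\Delta_T^2\le32\xi$ for each of the at most $N^4$ nonempty sets with $|T|\le4$. By the inequalities of Markov and Chebyshev, each of the following holds with probability at least $3/4$, so we may fix an $S$ that satisfies both:
\[
\sum_{|T|\le4}\Delta_T^2\le\frac{128}{N^2},\qquad\frac1N\sum_i|g(x_i)|\le\E_D|g|+\frac1{\sqrt N}.
\]
The second inequality shows that the number $b$ in Lemma~\ref{lem:adversary} is at least $\eps+\tau$.

Let $p(z)=\bra{\psi_z}M\ket{\psi_z}$ be a single-copy polynomial, and let $z^{\oplus i}$ be $z$ with its $i$th sign flipped. The vectors $\ket{w_i}=\ket{\psi_z}-\ket{\psi_{z^{\oplus i}}}$ are orthogonal and have squared norm $2/N$. Since
$p(z)-p(z^{\oplus i})=2\operatorname{Re}\bra{w_i}M\ket{\psi_z}-\bra{w_i}M\ket{w_i}$,
we get $\sum_i(p(z)-p(z^{\oplus i}))^2\le24/N$. The Efron--Stein inequality gives $\Var_\mu p\le12/N$. The function $f=(p-\E_\mu p)^2$ has degree at most $4$ and takes values in $[0,4]$. By Parseval and Cauchy--Schwarz,
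\[
\E_{c\in F}\,f(c(S))=\Var_\mu p+\sum_{|T|\le4}\widehat f(T)\Delta_T\le\frac{12+4\sqrt{128}}N\le\frac{58}N.
\]
Lemma~\ref{lem:adversary} with $\beta=58/(N\tau^2)$ now gives $Q+1\ge N\tau^2/87>Q+1$, a contradiction.

We next describe the learner. Let $c^*$ be the target, and start with $g=0$. In each round, choose an inclusion-maximal obstruction $F$ for $g$. For each $c\in F$, estimate $\langle c^*-g,c-g\rangle_D$ to within $\xi/4$. Since $D$ is known, this takes one query, namely $\varphi(x,y)=y(c(x)-g(x))/2$.

If every estimate is at most $3\xi/4$ in absolute value, output $\sign g$. In this case $|\langle c^*-g,c-g\rangle_D|\le\xi$ for all $c\in F$. If the error exceeded $\eps+2\tau$, we would have $\|c^*-g\|_D^2>2\tau>\xi$. Then $c^*\notin F$, and $F\cup\{c^*\}$ would be a larger obstruction. So the output is correct.

Otherwise we have found a function $w=\pm(c-g)$ with $\langle c^*-g,w\rangle_D\ge\xi/2$ and $\|w\|_D\le2$. Replace $g$ by $g+\xi w/8$, clipped to $[-1,1]$. This decreases $\|c^*-g\|_D^2$, which starts at $1$, by at least $\xi^2/16$. Hence there are $O(\xi^{-2})$ rounds, each with fewer than $4/\xi$ queries.
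\end{proof}

\section{Learning under an arbitrary known distribution}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:alltau} is optimal. Fix a distribution $D$ and a class $\Cc$ with $|\Cc|\le m$, where $m\ge2$.

\subsection{Learning finite classes}

The main step is to find an observable whose value varies noticeably over any well-spread set of candidates. We split according to the spectrum of an average state. If almost all its weight lies on large eigenvalues, then the last copy adds little entropy, and we can detect individual labels. Otherwise a random combination of rank-one operators works.

\begin{lemma}\label{lem:variance}
Let $\pi$ be a distribution on $\Cc$ with $\E_{c,c'\sim\pi}\err_D(c,c')\ge2\alpha>0$. There is a $t$-copy query $M$ with
\[
\Var_{c\sim\pi}\,p_M(c)=\Omega\big(\alpha^{3t}m^{-1/(t+1)}/\log^5m\big).
\]
\end{lemma}
\begin{proof}
Let $\eta^2$ be the largest variance of a $t$-copy query. By increasing $m$ to an absolute constant if necessary, we may assume $m^{-1/2}\le1/(2\ln^2m)$. Put $\bar c=\E_\pi c$, and define real vectors $\phi_c$ by
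\[
\phi_c(x)=\tfrac12\sqrt{D(x)}\,(c(x)-\bar c(x)),\qquad r_c=\|\phi_c\|\le1.
\]
The linear maps $K_1:\ket{x,b}\mapsto\frac12(b-\bar c(x))\ket x$ and $K_0:\ket{x,b}\mapsto\sqrt{D(x)/2}$ have norm at most one. They satisfy $K_1\ket{\psi_c}=\phi_c$ and $K_0\ket{\psi_c}=1/\sqrt2$.

We have $\E_\pi r_c^2=\frac12\E_{c,c'}\err_D(c,c')\ge\alpha$, so $\zeta:=\E_\pi r_c^{2t}\ge\alpha^t$. Define the distribution $\lambda(c)=\pi(c)r_c^{2t}/\zeta$, and on its support let $u_c=\phi_c/r_c$. Let $A_j$ be the matrix with columns $\sqrt{\lambda(c)}\,u_c^{\otimes j}$. The density matrices
\[
\sigma_j=A_jA_j^\top,\qquad\Gamma_j=A_j^\top A_j
\]
have the same nonzero spectrum and rank at most $m$. Let $\theta=m^{-t/(t+1)}$. Let $\Pi$ project onto the eigenspaces of $\sigma_t$ with eigenvalue at most $\theta$, and let $\nu=\Tr(\Pi\sigma_t)$.

\smallskip\noindent\emph{Case 1: $\nu\le1/\ln m$.}
Here $\Ent(\sigma_t)\le\ln(1/\theta)+\nu\ln(m/\nu)\le\ln(1/\theta)+2$. The state $\sigma_t$ is permutation invariant, with marginals $\sigma_j$. By strong subadditivity, the increments $\Ent(\sigma_j)-\Ent(\sigma_{j-1})$ are nonincreasing. Hence
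\begin{equation}\label{eq:increment}
\Ent(\sigma_t)-\Ent(\sigma_{t-1})\le\frac{\Ent(\sigma_t)}t\le\frac{\ln m}{t+1}+2.
\end{equation}
Let $U_x=\diag(u_c(x))_c$ and $T_x=A_tU_xA_{t-1}^\top$. By the choice of $\lambda$,
\[
T_x=\frac{\sqrt2}\zeta\,K_1^{\otimes t}\;\E_{c\sim\pi}\big[\phi_c(x)\,(\ket{\psi_c}\bra{\psi_c})^{\otimes t}\big]\;\big(K_1^{\otimes(t-1)}\otimes K_0\big)^\top.
\]
The expectation in the middle is Hermitian, so its trace norm is $\max_M\E_\pi[\phi_c(x)p_M(c)]$. Under $\pi$, the variable $\phi_c(x)$ has mean zero and variance at most $D(x)/4$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:Tupper}
\|T_x\|_1^2\le\eta^2D(x)/\zeta^2.
\end{equation}

For a lower bound, give $(c,x)$ the joint law $\lambda(c)u_c(x)^2$, and let $q$ be the marginal of $x$. For $q(x)>0$, let $\omega_x=U_x\Gamma_{t-1}U_x/q(x)$. These are density matrices with $\sum_xq(x)\omega_x=\Gamma_t$. The polar decompositions of $A_t$ and $A_{t-1}U_x$, together with~\eqref{eq:fid}, give
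\[
\|T_x\|_1^2=q(x)\big\|\sqrt{\Gamma_t}\sqrt{\omega_x}\big\|_1^2\ge q(x)\,e^{-\KL(\omega_x\|\Gamma_t)}.
\]
Combine this with~\eqref{eq:Tupper}, take logarithms, and average over $q$. Since $\KL(q\|D)\ge0$,
\begin{equation}\label{eq:holevo}
\ln(\zeta^2/\eta^2)\le\sum_xq(x)\KL(\omega_x\|\Gamma_t)=\Ent(\sigma_t)-\sum_xq(x)\Ent(\omega_x).
\end{equation}
The matrix $\omega_x$ has the same nonzero spectrum as $A_{t-1}U_x^2A_{t-1}^\top/q(x)$. This is the state of a register holding $u_c^{\otimes(t-1)}$, conditioned on $x$. By data processing, the bound $u_c(x)^2\le D(x)/r_c^2$, and Jensen's inequality,
\[
\Ent(\sigma_{t-1})-\sum_xq(x)\Ent(\omega_x)\le I(c;x)\le\E_\lambda\KL(u_c^2\|D)\le\ln\E_\lambda r_c^{-2}\le\ln(1/\zeta).
\]
With~\eqref{eq:increment} and~\eqref{eq:holevo}, this yields $\eta^2\ge e^{-2}\zeta^3m^{-1/(t+1)}$.

\smallskip\noindent\emph{Case 2: $\nu>1/\ln m$.}
Let $v_c=\Pi u_c^{\otimes t}$ and $a_c=\|v_c\|^2$, so that $\E_\lambda a_c=\nu$. With independent standard Gaussians $g_c$, put
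\[
X=\sum_cg_c\sqrt{\lambda(c)}\,v_cv_c^\top.
\]
This matrix is supported on a fixed space of dimension at most $m$, and $\sum_c\lambda(c)(v_cv_c^\top)^2\preceq\Pi\sigma_t\Pi\preceq\theta I$. By~\eqref{eq:gauss}, $\E\|X\|^2=O(\theta\log m)$.

The observable $(K_1^{\otimes t})^\top XK_1^{\otimes t}$ has norm at most $\|X\|$. Its value on a concept $c'$ is $\sum_cg_c\sqrt{\lambda(c)}f_c(c')$, where $f_c(c')=\langle v_c,\phi_{c'}^{\otimes t}\rangle^2$. We have
\[
\E_\pi f_c=\zeta\,v_c^\top\sigma_tv_c\le\zeta\theta,\qquad f_c(c)=r_c^{2t}a_c^2.
\]
Write $y_+=\max(y,0)$. Using $\pi(c)\ge\zeta\lambda(c)$ and Cauchy--Schwarz, we get
\[
\eta^2\,\E\|X\|^2\ge\sum_c\lambda(c)\Var_\pi f_c\ge\sum_c\lambda(c)\pi(c)\big(r_c^{2t}a_c^2-\zeta\theta\big)_+^2\ge\frac\zeta m\big(\E_\lambda[r_c^{2t}a_c^2]-\zeta\theta\big)_+^2.
\]
Since $\E_\lambda r_c^{-2t}\le1/\zeta$, Cauchy--Schwarz also gives $\E_\lambda[r_c^{2t}a_c^2]\ge\zeta\nu^2$. Finally, $\theta\le m^{-1/2}\le\nu^2/2$. Hence $\eta^2=\Omega(\zeta^3/(m\theta\log^5m))$, and $m\theta=m^{1/(t+1)}$.
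\end{proof}

The variance in Lemma~\ref{lem:variance} might come from a small fraction of the candidates. To eliminate a constant fraction with each query, we combine many observables into one.

\begin{theorem}\label{thm:upper}
For every $t\ge1$ and $0<\eps<1/2$, a class of size at most $m$ can be learned to error $\eps$ under any known distribution with $O(\log m)$ queries on $t$ copies, of tolerance
\[
\Omega\big((\eps/12)^{3t/2}\,m^{-1/(2t+2)}/\log^3m\big).
\]
\end{theorem}
\begin{proof}
The learner maintains a set $V\subseteq\Cc$ that contains the target $c^*$. It suffices to show that one query either finishes the task or shrinks $V$ by a constant factor.

Suppose first that more than half of $V$ is within error $\eps/2$ of some $c_0\in V$. Estimate $\err_D(c_0,c^*)$ to within $\eps/4$. If the answer is at most $3\eps/4$, output $c_0$. Otherwise delete all concepts within $\eps/2$ of $c_0$.

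Now suppose that there is no such $c_0$. Every distribution $\pi$ on $V$ with $\pi(c)\le4/(3|V|)$ for all $c$ then satisfies $\E_{c,c'\sim\pi}\err_D(c,c')\ge\eps/6$. Let $\eta^2$ be the lower bound in Lemma~\ref{lem:variance} for $\alpha=\eps/12$. Call $U\subseteq V$ \emph{large} if $|U|\ge3|V|/4$. Two large sets $U,U'$ share at least half of $V$. For any function $p$, averaging over their intersection gives
\[
(\E_Up-\E_{U'}p)^2\le4(\Var_Up+\Var_{U'}p).
\]
Take any distribution on large sets, and let $\pi$ be the resulting mixture of uniform distributions. The law of total variance gives $\Var_\pi p\le5\,\E[\Var_Up]$. By Lemma~\ref{lem:variance}, some query $M$ therefore has $\E[\Var_Up_M]\ge\eta^2/5$. By the minimax theorem, there are finitely many queries $M_i$ and probability weights $w_i$ such that
\[
\sum_iw_i\Var_Up_{M_i}\ge\eta^2/5\qquad\text{for every large }U.
\]
It follows that, for each $c\in V$, the set of $c'\in V$ with $\sum_iw_i(p_{M_i}(c)-p_{M_i}(c'))^2<\eta^2/5$ is not large.

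Compress each $M_i$ to the span of the vectors $\ket{\psi_c}^{\otimes t}$, which has dimension at most $m$. Let $X=\sum_ig_i\sqrt{w_i}M_i$, with independent standard Gaussians $g_i$. Call an ordered pair $(c,c')\in V^2$ \emph{separated} if $|p_X(c)-p_X(c')|\ge\eta/\sqrt5$. A standard Gaussian has absolute value at least one with probability more than $0.3$, so the expected fraction of separated pairs is at least $0.3/4$. By~\eqref{eq:gauss}, we have $\|X\|\le s:=\sqrt{2\ln(200m)}$ except with probability $0.01$. Thus some $X$ with $\|X\|\le s$ separates at least a $1/16$ fraction of the pairs.

Query $X/s$ with tolerance $\eta/(5s)$, and keep the set $V'\subseteq V$ of concepts consistent with the answer. No pair in $V'$ is separated, so $|V'|^2\le\frac{15}{16}|V|^2$.
\end{proof}

\subsection{Learning parities with many copies}

The factor $(\eps/12)^{3t/2}$ makes Theorem~\ref{thm:upper} unsuitable for large $t$. For parities, the entropy argument can be carried out directly, without this loss.

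\begin{lemma}\label{lem:parity}
For every $t\ge1$ and $0<\eps<1/2$, the class $\PAR_n$ can be learned to error $\eps$ under any known distribution with at most $n$ queries on $t$ copies, of tolerance $2^{-1-n/(\eps t)}$.
\end{lemma}
\begin{proof}
In this proof entropies are in bits. Let $q_1$ be the equal mixture of $D$ and the point mass at $0$. Let $q_j$ be the law of the sum in $\mathbb F_2^n$ of $j$ independent draws from $q_1$. Since $\Ent(q_0)=0$ and $\Ent(q_t)\le n$, some $j\in[t]$ has $\Ent(q_j)-\Ent(q_{j-1})\le n/t$. We use only $j$ of the copies.

With the label in the Hadamard basis, $\ket{\psi_{\chi_s}}=\sum_x\sqrt{D(x)/2}\,(\ket{x,+}+\chi_s(x)\ket{x,-})$. Group the terms of its $j$th tensor power by the sum of the inputs marked $-$. This gives
\[
\ket{\psi_{\chi_s}}^{\otimes j}=\sum_{y:\,q_j(y)>0}\sqrt{q_j(y)}\,\chi_s(y)\ket{v_y},
\]
where the $v_y$ are orthonormal and independent of $s$. Let $M_x=\sum_y\ket{v_{y+x}}\bra{v_y}$, summed over those $y$ for which both vectors are defined. This matrix is Hermitian with norm at most one, and its expectation is $\chi_s(x)\beta(x)$, where $\beta(x)=\sum_y\sqrt{q_j(y)q_j(y+x)}$.

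Put $\kappa(x)=\KL(q_{j-1}(\cdot+x)\|q_j)$. Since $q_j\ge q_{j-1}/2$, Jensen's inequality gives
\[
\beta(x)\ge2^{-1/2}\sum_y\sqrt{q_j(y)q_{j-1}(y+x)}\ge2^{-1/2-\kappa(x)/2}.
\]
Moreover $\E_{x\sim q_1}\kappa(x)=\Ent(q_j)-\Ent(q_{j-1})$, so $\E_{x\sim D}\,\kappa(x)\le2n/t$. The set $E=\{x:\kappa(x)\le2n/(\eps t)\}$ therefore has $D(E)\ge1-\eps$. For $x\in E$, the number $\beta(x)$ exceeds the tolerance, so the sign of the answer to $M_x$ is $\chi_s(x)$. Query a maximal linearly independent subset of $E$, and output any consistent parity. It agrees with $\chi_s$ on all of $E$.
\end{proof}

\begin{corollary}\label{cor:copies}
Consider learning $\PAR_n$ to error $1/3$ under every known distribution with $\poly(n)$ queries on $t$ copies.
\begin{enumerate}
\item For constant $t$, the largest possible tolerance is $2^{-n/(2t+2)}$, up to a factor polynomial in $n$.
\item Tolerance $1/\poly(n)$ is possible if and only if $t=\Omega(n/\log n)$.
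\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $\tau\le1/6$. Theorem~\ref{thm:alltau} with $d=2^n$ shows that $\tau^22^{n/(t+1)}\le t^2\poly(n)$ is necessary, which gives both impossibility statements. The algorithms are those of Theorem~\ref{thm:upper} and Lemma~\ref{lem:parity}.
\end{proof}

By comparison, classical queries on $t$-tuples of examples require $t=\Omega(n)$ for this task~\cite{BKW}.

\section{Discussion and future work}

We have not determined the full tradeoff between queries and tolerance. For single-copy queries, consider the best exponent $a$ in a general bound of the form $\widetilde\Omega(\tau^ad)$. Theorem~\ref{thm:main} gives $a\le6$, and Theorem~\ref{thm:upper} applied to parities gives $a\ge4$. The value $4$ would follow if the second term in Lemma~\ref{lem:fingerprint} could be made polylogarithmic for $j=2$. We have also not tried to optimize the logarithmic factors, or the polynomial in Theorem~\ref{thm:classical}.

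Our hard distributions have small support, whereas the algorithms of~\cite{AGY} use the uniform distribution. It would be interesting to characterize the distributions under which parities or DNFs remain easy. It is also natural to ask when the observables of Section~\ref{sec:upper} have small circuits, for instance when the state $\sum_x\sqrt{D(x)}\ket x$ can be prepared efficiently.

\end{document}
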